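# Dimension-Adaptive MCTS Revisited: Counterexamples and a Short Proof of a Corrected Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the claim that PM-DA-MCTS finds an $\varepsilon$-optimal action in $\tilde O(\sigma^2L^{d/\beta}\varepsilon^{-(d/\beta+2)})$ simulations whenever $Q^\star$ is $\beta$-Hölder in a $d$-dimensional action and rollouts have variance at most $\sigma^2$. The claim is false as stated: the algorithm violates it on one-step problems, and every planner violates it on two-step problems. We give a short proof of the same bound for independent, unbiased rollouts at the root, after changing the grid-switching rule and replacing means by medians of means. This result assumes $\varepsilon\le\min(\sigma,L)$ and an exploration constant of at least $\sigma$. For episodes of fixed length $H$ with bounded returns and a generative model, we show that the optimal exponent of $1/\varepsilon$ is $Hd/\beta+2$.

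## 1 Introduction

A planner with continuous actions must decide how finely to discretize them and how often to sample each one. The paper *Dimension-Adaptive MCTS: Optimal Sample Complexity for Continuous Action Planning*, cited here as [DA], addresses both decisions with an algorithm called PM-DA-MCTS. Its main result is the following.

**Claim** ([DA, Theorem 4]). *If $Q^\star(s,\cdot)$ is $\beta$-Hölder with constant $L$ and rollouts have variance at most $\sigma^2$, then PM-DA-MCTS returns an $\varepsilon$-optimal action with probability at least $1-\delta$ within*

$$C_1\,\sigma^2L^{d/\beta}\varepsilon^{-(d/\beta+2)}\log\frac{C_2L^{d/\beta}}{\varepsilon^{d/\beta}\delta}\tag{1}$$

*simulations, where $C_1,C_2$ do not depend on $\varepsilon,\delta,L,\sigma$.*

Our aim was a simpler proof of this statement at full strength. **We do not give one, because the statement is false.** We prove the following results instead.

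1. **A corrected theorem with a short proof.** Bound (1), including its logarithm, holds for a repaired search with independent unbiased root rollouts, when $\varepsilon\le\min(\sigma,L)$ and the exploration constant is at least $\sigma$ (Theorem 1). The search keeps the grids, polynomial bonus and recommendation rule of [DA]. The proof uses a maximal inequality and one comparison of two indices.
2. **Counterexamples for the original algorithm.** Its switching rule and its empirical means each cause a violation of (1) on one-step problems (Theorem 2).
3. **The rate at fixed depth.** For $H$-step episodes with returns in $[0,1]$, a generative model and small $\varepsilon$, the optimal cost is $(L/\varepsilon)^{Hd/\beta}\varepsilon^{-2}$ up to logarithms (Theorem 3). Thus no change of algorithm can rescue the Claim under its own hypotheses.

We use no result of [DA]. The copy available to us omits its proofs, so our comparison concerns its statements and pseudocode.

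## 2 Related Work

### 2.1 Tree Search in Continuous Spaces

Uniform discretization and lower bounds by hidden bumps are standard for continuum-armed bandits (Kleinberg, 2004; Bubeck, Munos, Stoltz and Szepesvári, 2011). PAC bounds for Lipschitz bandits appear in de Montbrun and Gerchinovitz (2024). Kearns, Mansour and Ng (2002) show that local planning can cost exponentially much in the horizon by hiding a reward at one leaf. Our lower bound combines the hidden leaf with the hidden bump.

### 2.2 Exploration Bonuses and Value Estimators

The analysis in [DA] builds on the polynomial concentration results of Shah, Xie and Xu (2022) and Dam, Maillard and Kaufmann (2024). Ours draws on pure exploration. Examining a heavily played arm is an idea from Bubeck, Munos and Stoltz (2011). Keeping errors below a fixed fraction of the bonus comes from the analysis of UCB-E by Audibert, Bubeck and Munos (2010), the closest precedent for Lemma 2. Li, Fan and Hong (2025) study UCB for pure exploration beyond sub-Gaussian noise.

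Medians of means go back to Nemirovsky and Yudin (1983), and Bubeck, Cesa-Bianchi and Lugosi (2013) combined them with UCB. The weakness of the empirical mean used in Theorem 2(b) is well known (Catoni, 2012).

### 2.3 Sample Complexity of Nested Estimation

The upper bound in Theorem 3 applies multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) to sparse sampling. Recursive multilevel estimators have been developed for Bellman equations by Beck, Jentzen, Kleinberg and Kruse (2023), and for nested expectations by Syed and Wang (2023) and Sun, Wang and Blanchet (2026). We use that method and track its dependence on the size of the action grid.

## 3 Setting

Consider an MDP with actions $\mathcal A=[0,1]^d$, discount $\gamma\in(0,1]$ and root state $s_0$. An action $a$ is *$\varepsilon$-optimal* if $Q^\star(s_0,a)\ge V^\star(s_0)-\varepsilon$. Norms are Euclidean and logarithms are natural.

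**Assumption 1** (Hölder continuity, as in [DA]). *For some $\beta\in(0,1]$ and $L>0$, we have $|Q^\star(s,a)-Q^\star(s,a')|\le L\|a-a'\|^\beta$ for all $s,a,a'$.*

The next assumption is absent from the Claim.

**Assumption 2** (Root rollouts). *Each simulation starting with action $a$ at $s_0$ returns an independent draw from a fixed law with mean $\mu_a$ and variance at most $\sigma^2$, where $|\mu_a-Q^\star(s_0,a)|\le\xi$.*

One-step problems have $\xi=0$. Playing $a$ and then following a fixed rollout policy of value $V_0$ allows $\xi=\gamma\|V^\star-V_0\|_\infty$.

An *$H$-step MDP* has nonnegative rewards, total reward at most $1$ along every trajectory, and terminates $H$ transitions after $s_0$. A call to a *generative model* at $(s,a)$ returns an independent sample $(R,s')$ of the reward and next state.

## 4 Dimension-Adaptive Search and Its Repair

### 4.1 Discretization and Selection

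At level $k$, PM-DA-MCTS uses the grid

$$\mathcal N_k=\{0,1/g_k,\dots,1\}^d,\qquad g_k=\lceil1/\varepsilon_k\rceil,\qquad \varepsilon_k=\varepsilon_12^{-(k-1)/(d+2\beta)}.$$

Every action is within $\sqrt d\,\varepsilon_k/2$ of this grid. After $t$ visits, the root uses the least $k$ with $t\le|\mathcal N_k|^2$. It selects an action $a\in\mathcal N_k$ maximizing

$$\widehat Q(a)+L\varepsilon_k^\beta+C\,t^\rho/T_a^\theta,\tag{2}$$

where $T_a$ counts earlier selections of $a$ and $\widehat Q(a)$ is an empirical mean. The parameter conditions of [DA] imply $0<\rho<\theta\le1/2$, which is all we use. Untried actions are selected first. The output maximizes $\widehat Q$ among the tried actions of the final grid.

The power mean computed at the root affects neither (2) nor the output. Under Assumption 2 there are no backups below the root, so power means play no part in Theorem 1.

### 4.2 The Repaired Algorithm

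Let $k_\star$ be the first level with $L(\sqrt d\,\varepsilon_k/2)^\beta\le\varepsilon/2$. Put $\mathcal N=\mathcal N_{k_\star}$, $K=|\mathcal N|$, and

$$\eta=\frac\varepsilon8,\qquad m=\left\lceil\max\left\{\frac{16\sigma^2}{\eta^2},\Big(\frac{288\sigma^2}{\rho C^2}\Big)^{1/\rho}\right\}\right\rceil,\qquad M=\lceil2^{1/\theta}m\rceil.\tag{3}$$

Let $B$ be the least odd integer with $B\ge8\log(K/\delta)$. We make two changes at the root.

- **Medians of means.** Each action keeps $B$ running averages, and $\widehat Q(a)$ is their median. A *round* selects an action by (2), simulates it $B$ times, and adds one sample to each average. The counters $t$ and $T_a$ count rounds.
- **Linear switching.** Level $k$ lasts $M|\mathcal N_k|+1$ rounds. The search stops after level $k_\star$ and returns $\hat a\in\arg\max_{a\in\mathcal N}\widehat Q(a)$.

## 5 Theoretical Analysis

Complete proofs of the statements below are in Appendices A–C.

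### 5.1 Concentration and Selection

Let $\widehat Q_T(a)$ be the repaired estimate after $T$ selections of $a$. Define

$$e(T)=\begin{cases}Cm^\rho/(6T^\theta),&1\le T<m,\\ \eta,&T\ge m.\end{cases}$$

**Lemma 1** (Uniform concentration). *Under Assumption 2, with probability at least $1-\delta$, we have $|\widehat Q_T(a)-\mu_a|\le e(T)$ for all $a\in\mathcal N$ and $T\ge1$.*

**Lemma 2** (Quality of the output). *On that event, $\mu_{\hat a}\ge\max_{a\in\mathcal N}\mu_a-\varepsilon/2$.*

The reason is that rule (2) leaves an action undersampled only when its gap is large enough to absorb its estimation error. No minimum gap or unique optimum is needed.

### 5.2 Sample Complexity

**Theorem 1** (Corrected bound). *Suppose Assumptions 1 and 2 hold, $0<\varepsilon\le\min(\sigma,L)$, $0<\delta<1$ and $C\ge\sigma$. With probability at least $1-\delta$, the repaired search returns an $(\varepsilon+2\xi)$-optimal action. Its number of simulations is at most (1), with $C_1,C_2$ depending only on $d,\beta,\varepsilon_1,\rho,\theta$.*

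**Remark 1.** The conditions on $\varepsilon$ and $C$ serve only to put the cost in the form (1). Any $C>0$ gives the same bound once $\varepsilon$ is also small enough that the first term of the maximum in (3) dominates. Some restriction on $\varepsilon/\sigma$ is unavoidable, since (1) tends to zero with $\sigma$.

**Remark 2.** If rule (2) is discarded, sampling every action of $\mathcal N$ equally gives (1) by a still shorter, standard argument: Chebyshev's inequality, medians and a union bound. Theorem 1 shows that the bound survives when the polynomial bonus allocates the samples.

### 5.3 Failure of the Original Claim

**Theorem 2** (One-step counterexamples). *Fix $d,\beta$ and the parameters of the original PM-DA-MCTS.*

*(a) If $(2\varepsilon/L)^{1/\beta}\le1/(2g_1)$, there is a deterministic one-step problem satisfying Assumption 1 on which the output is not $\varepsilon$-optimal for any budget*

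$$N\le16^{-d}\big(L/(2\varepsilon)\big)^{2d/\beta}.$$

*(b) For an integer $n\ge1$, let $\varepsilon=\sigma=1/(3n)$ and $L=2\varepsilon(2g_1)^\beta$. There is a one-step problem satisfying Assumption 1, with rewards in $[0,2]$ of variance at most $\sigma^2$, on which every budget $N\le n$ fails with probability at least $\sigma^2/2$.*

Part (a) contradicts the Claim for all $d,\beta$: fix $L,\delta$ and let $\sigma=\varepsilon\to0$. When $d/\beta>2$, it also contradicts the Claim with $\sigma$ fixed. In part (b), take $\delta=\sigma^2/4$. Then (1) is $O(\log n)$, although more than $n$ simulations are needed.

### 5.4 The Optimal Rate at Fixed Depth

**Theorem 3.** *Fix $H\ge1$ and consider $H$-step MDPs satisfying Assumption 1.*

*(a) Let $\tau=2\varepsilon\gamma^{1-H}$ and suppose $\tau\le\min(1/4,4^{-\beta}L)$. Suppose a planner uses at most $N$ generative-model calls, or at most $N$ simulated trajectories, and returns an $\varepsilon$-optimal action with probability at least $3/4$ on every such MDP. Then*

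$$N\ge\frac{(L/\tau)^{Hd/\beta}}{32\cdot4^{Hd}\,\tau^2}.$$

*(b) For $0<\varepsilon\le\min(1,L)$ and $0<\delta<1$, some planner returns an $\varepsilon$-optimal action with probability at least $1-\delta$ using*

$$O\!\left((L/\varepsilon)^{Hd/\beta}\,\varepsilon^{-2}\log^{3H}\frac{2(1+L)}{\varepsilon\delta}\right)$$

*generative-model calls. The implied constant depends only on $H,d,\beta$.*

Returns in this class have variance at most $1/4$, so the hypotheses of the Claim hold with $\sigma=1/2$. At $H=2$, part (a) exceeds (1) as $\varepsilon\to0$. This applies to any grids, bonuses and backups, and to any rollout policy chosen without knowledge of the instance.

## 6 Conclusion and Future Work

The rate in [DA] is that of a single continuous decision. A repaired search with the polynomial bonus attains it under the conditions of Theorem 1 when rollouts are unbiased. Without such rollouts, each further decision in a fixed-length episode adds $d/\beta$ to the worst-case exponent. We leave open whether a tree search with power-mean backups can attain the rate of Theorem 3.

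## Appendix A: Proof of the Corrected Bound

We use two classical inequalities.

- **Hájek and Rényi (1955).** Let $S_T$ be the partial sums of independent centered variables with variances at most $\sigma^2$. For $0<u_1\le u_2\le\cdots$ and $n\le\infty$,
$$\mathbb P(\exists\,T\le n:|S_T|>u_T)\le\sigma^2\sum_{T\le n}u_T^{-2}.$$
- **Hoeffding (1963).** If $B$ independent events each have probability at most $1/4$, the probability that at least half occur is at most $\exp(-B/8)$.

**Proof of Lemma 1.** Draw in advance an infinite sequence of samples for each running average, and fix one such average. Apply Hájek–Rényi with $u_T=Te(T)$ for $T<m$, and again with $u_T=\eta\max(T,m)$ for all $T$. Since $\theta\le1/2$, the probability that its error ever exceeds $e(T)$ is at most

$$\frac{36\sigma^2(1+\log m)}{C^2m^{2\rho}}+\frac{2\sigma^2}{\eta^2m}\le\frac18+\frac18.$$

Here we used $1+\log m\le m^\rho/\rho$ and (3). A median can violate the bound only if at least half of its $B$ averages do. This has probability at most $\exp(-B/8)\le\delta/K$. Sum over $a\in\mathcal N$. ∎

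**Proof of Lemma 2.** Write $\Delta_a=\max_{x\in\mathcal N}\mu_x-\mu_a$. We show that the final estimates satisfy

$$|\widehat Q(a)-\mu_a|\le\eta+\Delta_a/2\qquad(a\in\mathcal N).\tag{4}$$

This is immediate if the final count of $a$ is at least $m$, so suppose it is smaller.

The last level has $MK+1$ rounds, so some action $b$ is selected at least $M+1$ times in it. Just before the last selection of $b$, we have $t\ge T_b\ge M$. Let $T<m$ be the count of $a$ at that moment. Then $T\ge1$, because untried actions have priority, and $T_b^\theta\ge2T^\theta$. Since $b$ maximizes (2), the estimates at that moment satisfy

$$3e(T)\le\frac{Ct^\rho}{T^\theta}-\frac{Ct^\rho}{T_b^\theta}\le\widehat Q_{T_b}(b)-\widehat Q_T(a)\le\Delta_a+\eta+e(T).$$

Hence $e(T)\le(\Delta_a+\eta)/2$. The final count of $a$ lies in $[T,m)$, where $e$ decreases, so (4) follows.

Apply (4) to $\hat a$ and to an action of gap zero. As $\hat a$ has the largest estimate, $\Delta_{\hat a}\le2\eta+\Delta_{\hat a}/2$. Thus $\Delta_{\hat a}\le4\eta=\varepsilon/2$. ∎

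**Proof of Theorem 1.** By Assumption 1, $\mathcal N$ contains an $(\varepsilon/2)$-optimal action. Lemma 2 loses a further $\varepsilon/2$, and passing between $\mu$ and $Q^\star$ loses at most $2\xi$. This proves the accuracy statement.

The number of simulations is at most $2BM\sum_{k\le k_\star}|\mathcal N_k|$. We have $|\mathcal N_k|\le(1+2\varepsilon_1)^d\varepsilon_k^{-d}$, and these upper bounds grow geometrically with ratio at least $2^{1/3}$. Minimality of $k_\star$ and $\varepsilon_{k-1}\le2\varepsilon_k$ give

$$1/\varepsilon_{k_\star}\le\max\{1/\varepsilon_1,\ \sqrt d\,(2L/\varepsilon)^{1/\beta}\}.$$

Since $\varepsilon\le L$, it follows that $K\le\sum_{k\le k_\star}|\mathcal N_k|\le C_2(L/\varepsilon)^{d/\beta}$ for some $C_2=C_2(d,\beta,\varepsilon_1)$. Since $\varepsilon\le\sigma\le C$, (3) gives $M=O_{\rho,\theta}(\sigma^2/\varepsilon^2)$. Finally, $K\ge2$ gives $B\le11\log(K/\delta)$. Multiplying these bounds yields (1). ∎

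## Appendix B: Proof of Theorem 2

In both parts, $r=(2\varepsilon/L)^{1/\beta}\le1/(2g_1)$. Define

$$f(a)=\big(2\varepsilon-L\|a-(r,\dots,r)\|^\beta\big)_+.$$

This function is $\beta$-Hölder with constant $L$ and has maximum $2\varepsilon$. It vanishes unless the first coordinate of $a$ lies in $(0,2r)$. It therefore vanishes on every grid with $g_k\le1/(2r)$, including $\mathcal N_1$.

**(a)** Let the reward be $f(a)$, and let $k$ be the final level. If $k>1$, the switching rule and $g_k\le2g_{k-1}$ give

$$(g_k/2)^{2d}\le|\mathcal N_{k-1}|^2<N\le(4r)^{-2d}.$$

So $g_k\le1/(2r)$ in every case, and the output loses $2\varepsilon$.

**(b)** Let the reward be $f(a)+Z$, with a fresh $Z\sim\mathrm{Bernoulli}(\sigma^2)$ in each simulation. If the budget ends on level 1, the output loses $2\varepsilon$. Otherwise the origin is tried on level 1. With probability at least $\sigma^2(1-\sigma^2)^n\ge\sigma^2/2$, its first trial has $Z=1$ and all other simulations have $Z=0$.

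On this event, the origin's final mean is at least $1/n=3\varepsilon$, while every other mean is at most $2\varepsilon$. The origin belongs to every grid, so it is returned, and it loses $2\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Lower Bound

Put $r=(\tau/L)^{1/\beta}\le1/4$. Partition $\mathcal A$ into $G=\lfloor1/(2r)\rfloor^d$ equal cubes. Their sides are at least $2r$, and $G\ge\max\{2,(4r)^{-d}\}$.

For each sequence $z=(z_1,\dots,z_H)$ of cube centers, define an MDP whose state records the actions played so far. Its only reward comes at step $H$ and is Bernoulli with mean

$$\tfrac12+\Big(\tau-L\max_{i\le H}\|a_i-z_i\|^\beta\Big)_+.$$

Playing the remaining centers is always an optimal continuation. Therefore

$$Q^\star\big((a_1,\dots,a_{h-1}),a_h\big)=\gamma^{H-h}\Big[\tfrac12+\Big(\tau-L\max_{i\le h}\|a_i-z_i\|^\beta\Big)_+\Big],$$

which satisfies Assumption 1. A root action outside the cube of $z_1$ loses $\gamma^{H-1}\tau=2\varepsilon$.

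Let $\mathbb P_z$ be the law of the planner's interaction with this MDP. Let $\mathbb P_0$ be the law when the final reward always has mean $1/2$. Let $n_z$ count the final rewards sampled with each $a_i$ in the cube of $z_i$. A call or trajectory yields at most one final reward, so $\sum_zn_z\le N$.

Only the samples counted by $n_z$ have different conditional laws under $\mathbb P_0$ and $\mathbb P_z$. Each contributes relative entropy at most $-\frac12\log(1-4\tau^2)\le4\tau^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le4\tau^2\,\mathbb E_0n_z$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we obtain

$$\tfrac34\le\mathbb P_0(\hat a\text{ lies in the cube of }z_1)+\sqrt{2\tau^2\,\mathbb E_0n_z}.$$

Average over the $G^H$ sequences and use concavity of the square root:

$$\tfrac34\le1/G+\sqrt{2\tau^2N/G^H}.$$

As $G\ge2$, this gives $N\ge G^H/(32\tau^2)$. Substitute $G\ge(4r)^{-d}$. ∎

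### C.2 Upper Bound

**Discretization.** In this proof, let $\mathcal N$ be a grid of covering radius at most $(\varepsilon/(2HL))^{1/\beta}$ and size $K=O((L/\varepsilon)^{d/\beta})$. For states with $h$ steps remaining, define

$$W_0=0,\qquad q_h(s,a)=\mathbb E[R+\gamma W_{h-1}(s')],\qquad W_h(s)=\max_{a\in\mathcal N}q_h(s,a).$$

Induction and Assumption 1 give $0\le q_h\le Q^\star\le1$ and $W_h\ge V^\star-h\varepsilon/(2H)$. It therefore suffices to estimate $q_H(s_0,\cdot)$ on $\mathcal N$ within $\varepsilon/4$ and return a maximizer of the estimate.

**Estimator.** Let $J$ be the least positive integer with $(41(J+1))^H4^{-J}\le\varepsilon^2/16$. Let $B$ be the least odd integer with $B\ge8\log(4^JK/\delta)$.

Set $\widehat W_{h,j}=0$ if $h=0$ or $j=0$. For $h\ge1$, $1\le j\le J$ and a pair $(s,a)$, define

$$D_0=R,\qquad D_i=\gamma\big(\widehat W_{h-1,i}(s')-\widehat W_{h-1,i-1}(s')\big)\quad(1\le i\le j).$$

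Every copy of $D_i$ uses a fresh call $(R,s')$ and fresh recursive samples. Let $Y$ be the sum, over $0\le i\le j$, of the average of $4^{j-i}$ independent copies of $D_i$. Let $\hat q_{h,j}(s,a)$ be the median of $B$ independent copies of $Y$. Finally, let $\widehat W_{h,j}(s)$ be $\max_{a\in\mathcal N}\hat q_{h,j}(s,a)$ clipped to $[0,1]$.

**Induction.** Put $v=41(J+1)$ and $w=3KB(J+1)$. We claim that $\widehat W_{h,j}(s)$ uses at most $w^h4^j$ calls and satisfies

$$\mathbb E\big(\widehat W_{h,j}(s)-W_h(s)\big)^2\le v^h4^{-j}.\tag{5}$$

Both assertions are clear for $h=0$ or $j=0$. Assume them at depth $h-1$.

The means of the $D_i$ telescope, so $(\mathbb EY-q_h(s,a))^2\le v^{h-1}4^{-j}$. Subtracting $W_{h-1}(s')$ from both terms of $D_i$ and using the triangle inequality gives $\mathbb ED_i^2\le9v^{h-1}4^{-i}$. This bound also holds for $i=0$. By independence,

$$\mathbb E(Y-q_h(s,a))^2\le10(J+1)v^{h-1}4^{-j}.$$

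Markov's inequality, Hoeffding's inequality and a union bound now give

$$\max_{a\in\mathcal N}|\hat q_{h,j}(s,a)-q_h(s,a)|^2\le40(J+1)v^{h-1}4^{-j}\tag{6}$$

except with probability $K\exp(-B/8)\le\delta4^{-J}$. On the exceptional event, the clipped estimate has error at most $1$. This proves (5).

One copy of $D_i$ costs at most $3w^{h-1}4^i$ calls. The total cost is thus at most $3KB(j+1)w^{h-1}4^j\le w^h4^j$, completing the induction.

**Conclusion.** At $(h,j)=(H,J)$, inequality (6) gives accuracy $\varepsilon/4$ with probability at least $1-\delta$. Minimality of $J$ gives $4^J\le64(41J)^H\varepsilon^{-2}$. Hence both $J$ and $B$ are $O\big(\log\frac{2(1+L)}{\varepsilon\delta}\big)$, and the cost $w^H4^J$ has the stated order. ∎
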